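\documentclass[conference]{IEEEtran}
\usepackage{dsfont,amssymb,amsmath,amsthm,cite}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\G}{\mathbf{G}}
\newcommand{\E}{\mathds{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\fr}{\mathrm{f}}
\newcommand{\ms}{\mathrm{m}}
\newcommand{\cd}{\mathrm{c}}

\begin{document}
\title{Nested Polar Codes for the Berger-Tung Problem:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Sahebi and Pradhan that nested polar codes, with time sharing between corner points, achieve the Berger-Tung region for memoryless sources with finite reconstruction alphabets. It applies to arbitrary distributions and to every finite Abelian group at least as large as these alphabets. The required polarization theorem is proved in full, by following the total variation distance between a posterior distribution and its shifts.
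\end{abstract}

\section{Introduction}
Ar{\i}kan's polar codes \cite{arikan} were first designed for channels with binary inputs. Larger alphabets were treated in \cite{sta}, and over a general Abelian group polarization was found to have one level for each subgroup \cite{sp_multilevel,nasser_telatar}. Polar codes for lossy compression appear in \cite{korada,karzand,sp_source}, and non-uniform distributions are handled in \cite{honda,sp_nested}. For lossy coding with side information or with several terminals, see also \cite{ye_barg,sener}.

In \cite[Theorem III.1]{sp}, Sahebi and Pradhan state that nested polar codes achieve the Berger-Tung region. Their sketch of the proof rests on the multilevel polarization theory of \cite{sp_multilevel} and the point-to-point codes of \cite{sp_nested}. The shortest alternative that we can assemble from the literature takes a group of prime order. It combines the entropy gap estimate of \cite{sasoglu}, comparisons of entropy with two other parameters, fast polarization of these parameters \cite{tal,shuval_tal}, and the coding argument of \cite{korada,honda}. For general groups, Nasser \cite{nasser} gives a simple proof of convergence through the topology of Blackwell measures, but it does not provide the speed that the code requires.

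In this paper, we prove the theorem of \cite{sp} from first principles, for finite reconstruction alphabets and any finite Abelian group large enough to hold them. We work with the total variation distance $t_d$ between a posterior and its shift by $d$. The triangle inequality and Pinsker's inequality give
\begin{align*}
t_d(1-t_d)\le\sqrt{2(h^--h)},
\end{align*}
where $h^--h$ is the entropy gained in one polarization step. It follows that each $t_d$ tends to $0$ or $1$, and the shifts with limit $0$ form a subgroup. The same parameter then analyzes the code: $t_d$ bounds the cost of freezing, $1-t_d$ bounds the decoding error, and data processing gives the nesting. We need no artificial channels, no dither, no separate point-to-point theorem and no case analysis on the group. Beyond elementary facts, we use only Pinsker's inequality, the almost sure convergence of bounded martingales and the law of large numbers.

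Several ingredients are borrowed. The channel version of $t_d$ is the parameter $D_d$ of \cite{sp_nested}. Distances between shifts are used for prime alphabets in \cite{sasoglu}, and the inequality above is a quantitative form of the equality condition in \cite{nasser}. The squaring of $t_d$ in Lemma \ref{lemma:step} is a subgroup version of a bound in \cite{shuval_tal}, and the Bhattacharyya recursions there are standard \cite{sta,sp_multilevel}. Lemma \ref{lemma:speed} is the result of \cite{arikan_telatar}, proved along a sample path as in \cite{tal}. We polarize the auxiliary variable directly, as in \cite{honda}, and compare a randomized encoder with an ideal one, as in \cite{korada}. Such a comparison is applied to the Berger-Tung problem with random codes in \cite{song}. Our contribution is the inequality above and the shorter argument built around it.

Section \ref{prel} fixes the notation. Section \ref{section:BT} derives the coding theorem from a polarization theorem, which is proved in Section \ref{section:pol}. Section \ref{section:discussion} contains some closing remarks.

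\section{Preliminaries}\label{prel}
Throughout, $\G$ is a finite Abelian group of size $q\ge2$ and logarithms are natural. We write $\|P-Q\|$ for total variation distance, so that $\|f\|=\frac12\sum_a|f(a)|$ for functions on $\G$. Pinsker's inequality states that $2\|P-Q\|^2\le D(P\|Q)$.

\subsubsection{Source Parameters}
For a distribution $p$ on $\G$ and $d\in\G$, let $(\tau_dp)(a)=p(a+d)$ and
\begin{align*}
t_d(p)&=\|p-\tau_dp\|=1-\sum_a\min\{p(a),p(a+d)\},\\
z_d(p)&=\sum_a\sqrt{p(a)p(a+d)}.
\end{align*}
A \emph{pair} $S=(A|B)$ consists of a $\G$-valued random variable $A$ and an arbitrary observation $B$. Its \emph{posterior} is the random distribution $p=P(A=\cdot\,|B)$. Put
\begin{align*}
t_d(S)=\E t_d(p),\quad z_d(S)=\E z_d(p),\quad h(S)=H(A|B).
\end{align*}
Thus $t_d(S)$ is the distance between the laws of $(A,B)$ and $(A+d,B)$. The triangle and Cauchy-Schwarz inequalities give
\begin{align}\label{eqn:basic}
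t_{d+e}\le t_d+t_e,\qquad 1-t_d\le z_d\le\sqrt{1-t_d^2}.
\end{align}
For a subgroup $K\le\G$, let
\begin{align*}
t_K(S)=\max_{d\in K}t_d(S),\qquad z_K(S)=\max_{d\notin K}z_d(S),
\end{align*}
with $z_{\G}=0$. By convexity, the average $p^K=\frac1{|K|}\sum_{d\in K}\tau_dp$ satisfies
\begin{align}\label{eqn:average}
\E\|p-p^K\|\le t_K(S).
\end{align}

\subsubsection{The Polar Transform}
For $N=2^n$, the bijection $G_N$ of $\G^N$ is defined by taking $G_1$ to be the identity and
\begin{align*}
a_1^{2N}G_{2N}=\big((a_{\rm odd}+a_{\rm even})G_N,\ a_{\rm even}G_N\big).
\end{align*}
Given $N$ independent copies of a pair $S=(U|B)$, let
\begin{align*}
A_1^N=U_1^NG_N^{-1},\qquad S_N^{(i)}=(A_i|A_1^{i-1},B_1^N).
\end{align*}
For any pair $S=(A|B)$ with an independent copy $(A'|B')$, let
\begin{align*}
S^-=(A-A'|B,B'),\qquad S^+=(A'|A-A',B,B').
\end{align*}
The recursion for $G_N$ shows that, up to a relabeling of the observations, $S_{2N}^{(2i-1)}=(S_N^{(i)})^-$ and $S_{2N}^{(2i)}=(S_N^{(i)})^+$.

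\subsubsection{Nested Polar Codes}
Given $K\le L\le\G$, fix a transversal of $K$ in $L$ and a transversal of $L$ in $\G$. Every $g\in\G$ then splits uniquely as
\begin{align*}
g=[g]_\fr+[g]_\ms+[g]_\cd.
\end{align*}
Here the \emph{frozen} component $[g]_\fr$ lies in $K$, the \emph{message} component $[g]_\ms$ in the first transversal, and $[g]_\cd$ in the second. As in \cite{sp}, a nested polar code is specified by subgroups $K_i\le L_i$ and frozen values $f_i\in K_i$ for $1\le i\le N$. The outer code consists of the words $a_1^NG_N$ with $[a_i]_\fr=f_i$ for all $i$. The message components divide it into shifts of an inner code, and only these components are sent. The rate is $\frac1N\sum_i\log(|L_i|/|K_i|)$.

\section{Distributed Source Coding: The Berger-Tung Region}\label{section:BT}
Two encoders separately observe the components of a memoryless source $(X,Y)$ with law $p_{XY}$ on arbitrary alphabets $\mathcal X$ and $\mathcal Y$. One decoder reconstructs both, under distortion measures $d_1:\mathcal X\times\mathcal U\to\mathds R^+$ and $d_2:\mathcal Y\times\mathcal V\to\mathds R^+$. A tuple $(R_1,R_2,D_1,D_2)$ lies in the Berger-Tung region if some law $p_{XYUV}=p_{XY}p_{U|X}p_{V|Y}$ satisfies $\E d_1(X,U)\le D_1$, $\E d_2(Y,V)\le D_2$ and
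\begin{align*}
R_1&\ge I(X;U)-I(U;V),\\
R_2&\ge I(Y;V)-I(U;V),\\
R_1+R_2&\ge I(X;U)+I(Y;V)-I(U;V).
\end{align*}
We use the notion of achievability of \cite{sp_nested}. For every $\epsilon>0$ and every large length, there must be a deterministic code with rates at most $R_j+\epsilon$ whose per-letter distortions are at most $D_j+\epsilon$, $j=1,2$, with probability at least $1-\epsilon$. For bounded distortion measures, this implies achievability in expected distortion as well.

\begin{theorem}\label{theorem:BT}
Let $\mathcal U$ and $\mathcal V$ be finite, and let $\G$ be any finite Abelian group with $q\ge\max\{|\mathcal U|,|\mathcal V|\}$. Every tuple in the Berger-Tung region is achievable by time sharing between nested polar codes over $\G$ with successive cancellation encoding and decoding.
\end{theorem}

Regard $\mathcal U$ and $\mathcal V$ as subsets of $\G$. Fix $p_{XYUV}$ as above and $0<\beta<\frac12$, and put $\delta_N=2^{-N^\beta}$ for $N=2^n\ge2$. Note that $\delta_N<\frac12$. We deduce Theorem \ref{theorem:BT} from a statement about one corner point.

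\begin{theorem}\label{theorem:corner}
In this setting, there are nested polar codes of length $N$ for the two terminals, with random frozen values and randomized encoders, whose rates tend to $I(X;U)-I(U;V)$ and $I(Y;V)$, and for which the joint law of the sources and the reconstructions is within distance $2qN\delta_N$ of $p_{XYUV}^N$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem \ref{theorem:BT}]
Exchanging the terminals gives a second corner point, and $(R_1,R_2)$ dominates a convex combination of the two. Given a large length $M$, choose $N=2^n$ in $[\sqrt M,2\sqrt M)$. Cut the sources into blocks of length $N$ and code the blocks independently, using the two corners in the required proportions. For the fewer than $N$ remaining letters, the encoders sample from $p_{U|X}$ and $p_{V|Y}$ and send the results uncoded, which adds $o(1)$ to the rates.

The resulting law is within $2qM\delta_N\to0$ of $p_{XYUV}^M$. By the law of large numbers, the probability that either distortion exceeds $D_j+\epsilon$ tends to zero. The frozen values and the encoders' random seeds are independent of the sources, so some fixed choice of them does at least as well.
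\end{IEEEproof}

The code for the terminal $X$ is built from the pairs $S_s=(U|X)$ and $S_c=(U|V)$, which describe what the encoder and the decoder know. Let $A_1^N=U_1^NG_N^{-1}$.

\begin{lemma}\label{lemma:nest}
For all $i$ and $d$, we have $t_d(S_{c,N}^{(i)})\le t_d(S_{s,N}^{(i)})$.
\end{lemma}
\begin{IEEEproof}
Given $X_1^N$, the vectors $A_1^N$ and $V_1^N$ are independent. Hence, for $e\in\{0,d\}$, passing $X_1^N$ through $p_{V|X}^N$ turns the law of $(A_i+e,A_1^{i-1},X_1^N)$ into that of $(A_i+e,A_1^{i-1},V_1^N)$. A channel cannot increase total variation distance.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{theorem:corner}}
Call a pair $S$ \emph{$\delta$-polarized to} a subgroup $K$ if $t_d(S)\le\delta$ for all $d\in K$ and $t_d(S)\ge1-\delta$ for all $d\notin K$. For $\delta<\frac12$ there is at most one such $K$. The next result is proved in Section \ref{section:pol}.

\begin{theorem}\label{theorem:pol}
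For any pair $S$ and all but $o(N)$ indices $i$, the pair $S_N^{(i)}$ is $\delta_N$-polarized to some subgroup $K_i$. The sum over these indices satisfies $\frac1N\sum_i\log|K_i|\to h(S)$.
\end{theorem}

\subsubsection{The Code and Its Rate}
Call $i$ \emph{good} if $S_{s,N}^{(i)}$ and $S_{c,N}^{(i)}$ are both $\delta_N$-polarized, and let $K_i$ and $L_i$ be their respective subgroups. Lemma \ref{lemma:nest} gives $K_i\le L_i$. At the other $o(N)$ indices, put $K_i=\{0\}$ and $L_i=\G$. By Theorem \ref{theorem:pol}, the rate tends to
\begin{align*}
H(U|V)-H(U|X)=I(X;U)-I(U;V).
\end{align*}
The terminal $Y$ uses the same construction and the same rules below, with $(U,X,V)$ replaced by $(V,Y,\text{a constant})$ and with independent randomness. Its rate tends to $H(V)-H(V|Y)=I(Y;V)$.

\subsubsection{Encoding and Decoding}
All posteriors are computed under $p_{XYUV}^N$. Ties and histories of probability zero are handled by any fixed rule. The frozen values $f_i\in K_i$ are independent, uniform, and known to the decoder.

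For $i=1,\dots,N$, the encoder draws an element from
\begin{align*}
p_i=P(A_i=\cdot\,|A_1^{i-1}=a_1^{i-1},X_1^N=x_1^N)
\end{align*}
and overwrites its frozen component by $f_i$. It calls the result $a_i$ and sends $[a_i]_\ms$. Overwriting moves the drawn element to a uniform point of its $K_i$-coset. Therefore, given $x_1^N$ and $a_1^{i-1}$, the law of $a_i$ is $p_i^{K_i}$.

The decoder treats the terminal $Y$ first and obtains $\hat v_1^N$. Then, for $i=1,\dots,N$, it chooses $\hat a_i$ to maximize
\begin{align*}
P(A_i=g\,|A_1^{i-1}=\hat a_1^{i-1},V_1^N=\hat v_1^N)
\end{align*}
over those $g$ that have the same frozen and message components as $a_i$. It outputs $\hat u_1^N=\hat a_1^NG_N$ and $\hat v_1^N$, replacing any letter outside its reconstruction alphabet by a fixed letter of that alphabet. Since $f_i=[a_i]_\fr$, the output is a fixed function $\Phi$ of the two words chosen by the encoders.

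\subsubsection{Error Analysis}
We compare the code with the \emph{ideal} experiment, in which the two words are $U_1^NG_N^{-1}$ and $V_1^NG_N^{-1}$ under $p_{XYUV}^N$. In both experiments, the two words are independent given the sources, and each is generated from its own source one symbol at a time. The only difference is that the ideal experiment uses $p_i$ where the code uses $p_i^{K_i}$.

Run both experiments on the same sources, and couple each step maximally as long as they agree. At either terminal, the probability that the first disagreement occurs at step $i$ is at most $\E\|p_i-p_i^{K_i}\|$, with the expectation taken in the ideal experiment. By \eqref{eqn:average}, this is at most $\delta_N$ for good $i$, and it is zero for the other indices. So the experiments disagree with probability at most $2N\delta_N$.

Now apply $\Phi$ in the ideal experiment. Suppose that the first wrong decision occurs at index $i$ of the terminal $X$. The decoder is then using the true posterior $p$ of $S_{c,N}^{(i)}$. Distinct candidates lie in distinct cosets of $L_i$, so $i$ is good and $p(A_i+d)\ge p(A_i)$ for some $d\notin L_i$. For each such $d$, this event has probability
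\begin{align*}
\E\sum_ap(a)\one_{\{p(a+d)\ge p(a)\}}\le1-t_d(S_{c,N}^{(i)})\le\delta_N.
\end{align*}
The same bound holds for the terminal $Y$. Hence $\Phi$ returns $(U_1^N,V_1^N)$ except with probability at most $2(q-1)N\delta_N$. Adding $2N\delta_N$ proves Theorem \ref{theorem:corner}.\hfill\IEEEQED

\section{Polarization Over Abelian Groups}\label{section:pol}
It remains to prove Theorem \ref{theorem:pol}. In the first two lemmas, $S=(A|B)$ is any pair, and a superscript $\pm$ marks a parameter of $S^\pm$. Let $p$ and $p'$ be the independent posteriors of the two copies of $S$. Given $B$ and $B'$, the variables $(A-A',A')$ take the value $(s,a)$ with probability $p(s+a)p'(a)$. In particular, the posterior of $S^-$ is
\begin{align*}
r=\sum_ap'(a)\,\tau_ap.
\end{align*}

\begin{lemma}\label{lemma:gap}
For every $d\in\G$, $t_d(1-t_d)\le\sqrt{2(h^--h)}$.
\end{lemma}
\begin{IEEEproof}
For every $a$, the triangle inequality gives
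\begin{align*}
t_d(p)\le\|\tau_ap-r\|+\|\tau_{a+d}p-r\|.
\end{align*}
Multiply by $\min\{p'(a),p'(a+d)\}$ and sum over $a$. With the inequalities of Pinsker and Jensen, we obtain
\begin{align*}
t_d(p)\big(1-t_d(p')\big)&\le2\sum_ap'(a)\|\tau_ap-r\|\\
&\le\Big(2\sum_ap'(a)D(\tau_ap\|r)\Big)^{1/2}\\
&=\sqrt{2\big(H(r)-H(p)\big)}.
\end{align*}
Take expectations, using independence on the left and Jensen's inequality on the right.
\end{IEEEproof}

\begin{lemma}\label{lemma:step}
For every $d\in\G$ and $K\le\G$,
\begin{align*}
t_d^\pm\le2t_d,\quad t_K^-\le2t_K^2,\quad z_K^+=z_K^2,\quad z_K^-\le qz_K.
\end{align*}
\end{lemma}
\begin{IEEEproof}
To shift the variable of $S^-$ by $d$ without changing its observation, shift $A$ by $d$. To do so for $S^+$, shift both $A$ and $A'$. Either operation moves the law of $(A,B,A',B')$ by at most $2t_d$, which gives the first claim.

For $d\in K$, the distribution $(p')^K$ is invariant under $\tau_d$, so
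\begin{align*}
r-\tau_dr=\sum_a\big(p'-(p')^K\big)(a)\ \tau_a(p-\tau_dp).
\end{align*}
Hence $t_d(r)\le2\|p'-(p')^K\|\,t_d(p)$. Independence and \eqref{eqn:average} give the second claim.

The third claim follows from
\begin{align*}
z_d^+=\E\sum_{s,a}\sqrt{p(s\!+\!a)p'(a)\,p(s\!+\!a\!+\!d)p'(a\!+\!d)}=z_d^2.
\end{align*}
Finally, expanding $r(s)r(s+d)$ and using subadditivity of the square root,
\begin{align*}
z_d^-&\le\E\sum_{s,a,e}\sqrt{p(s\!+\!a)p'(a)\,p(s\!+\!a\!+\!d\!+\!e)p'(a\!+\!e)}\\
&=\sum_ez_{d+e}\,z_e.
\end{align*}
If $d\notin K$, then $e$ and $d+e$ cannot both lie in $K$, so each of the $q$ terms is at most $z_K$.
\end{IEEEproof}

\begin{lemma}\label{lemma:speed}
Let $x_n\ge0$ tend to zero. Suppose that $x_{n+1}\le qx_n$ for all $n$, and $x_{n+1}\le qx_n^2$ for all $n$ in a set of density $\frac12$. Then $x_n\le2^{-2^{\beta n}}$ for all large $n$.
\end{lemma}
\begin{IEEEproof}
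Choose $\theta<1$ with $\theta\sqrt2>2^\beta$. From some index on, $x_n\le\frac12$ and $qx_n\le x_n^\theta$. From then on, $x_{n+1}\le x_n^\theta$ at every step, and $x_{n+1}\le x_n^{2\theta}$ at the steps in the given set. Thus $-\log_2x_n\ge\theta^n2^{n/2-o(n)}$, which eventually exceeds $2^{\beta n}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{theorem:pol}]
Let $S_0=S$, and let $S_{n+1}$ be $S_n^-$ or $S_n^+$ according to independent fair signs. Then $S_n$ is $S_N^{(i)}$ for a uniformly random index $i$. The chain rule gives $h^-+h^+=2h$, so $h(S_n)$ is a bounded martingale whose increments have absolute value $h(S_n^-)-h(S_n)$. Almost surely, these increments tend to zero and each sign has density $\frac12$. Fix such a sequence of signs.

By Lemma \ref{lemma:gap}, $t_d(S_n)(1-t_d(S_n))\to0$ for every $d$. Since $t_d^\pm\le2t_d$, the sequence $t_d(S_n)$ cannot jump from below $\frac14$ to above $\frac34$. It therefore converges to $0$ or to $1$. By \eqref{eqn:basic}, the set
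\begin{align*}
K=\{d\in\G: t_d(S_n)\to0\}
\end{align*}
is closed under addition. It contains $0$, so it is a subgroup. We have $t_K(S_n)\to0$ and, by \eqref{eqn:basic} again, $z_K(S_n)\to0$. Lemmas \ref{lemma:step} and \ref{lemma:speed} show that both are at most $\delta_N$ for large $n$. Since $1-t_d\le z_d$, the pair $S_n$ is then $\delta_N$-polarized to $K$. This holds for almost every sequence of signs, so the probability that $S_n$ is $\delta_N$-polarized tends to one. The first assertion follows.

For the second, consider the continuous function
\begin{align*}
g_K(p)=\sum_{d\in K}t_d(p)+\sum_{d\notin K}\big(1-t_d(p)\big)
\end{align*}
on the probability simplex. It vanishes only if $p$ is $K$-invariant and supported on one coset of $K$, in which case $H(p)=\log|K|$. By compactness, for each $\eta>0$ there is a constant $C$ such that $\big|H(p)-\log|K|\big|\le\eta+Cg_K(p)$ for all $p$ and $K$. At every polarized index, taking expectations gives
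\begin{align*}
\big|h(S_N^{(i)})-\log|K_i|\big|\le\eta+Cq\delta_N.
\end{align*}
By the chain rule, $\sum_{i=1}^Nh(S_N^{(i)})=Nh(S)$, and the unpolarized indices contribute $o(N)$ to this sum. Let $N\to\infty$ and then $\eta\to0$.
\end{IEEEproof}

\section{Extensions and Discussion}\label{section:discussion}
Theorem \ref{theorem:corner} controls the whole joint law, so the proof also covers reconstructions that are letterwise functions of $(U,V)$. The region with a finite time-sharing variable follows by concatenating the codes for its values. For fixed $\G$, the usual recursion \cite{arikan} computes the posteriors of a block from the single-letter ones in $O(N\log N)$ arithmetic operations.

The encoder in \cite{sp} conditions on the frozen component instead of overwriting it. Our analysis applies to that rule too. Averaged over $f_i$, its distance from $p_i$ equals the distance between the law of the frozen component under $p_i$ and the uniform law on $K_i$. This is at most $\|p_i-p_i^{K_i}\|$, because that component is uniform under $p_i^{K_i}$. The other multi-terminal problems outlined in \cite{sp} are not treated here.

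\end{document}
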